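# Testing Cross-Semantic Similarity in High-Dimensional Linear Regression with Isotropic Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-semantic transfer learning presumes that two regressions share coefficient values although their features are not aligned. We ask how much data is needed to check this. The null hypothesis is that the two coefficient vectors agree up to a permutation; the alternative is that they are $\varepsilon$ apart under every permutation. We assume isotropic Gaussian designs, unit Gaussian noise and coefficient vectors of bounded norm.

For every source vector $\theta$ and dimension $d$, the answer is governed by a power-sum index $N(\theta,\varepsilon)$. Any test needs order $N(\theta,\varepsilon)$ target observations, even if it knows $\theta$. For fixed $\varepsilon$, a nearly linear-time test that does not know $\theta$ succeeds with order $\{1+N(\theta,\varepsilon/3)\}\log^2 d$ observations per domain. With $s\ge\sqrt d$ nonzero coefficients and a fixed, balanced profile of $m\ge2$ values including zero, the exact order for known $\theta$ and small fixed $\varepsilon$ is $s^{1-1/m}d^{1/(2m)}$.

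The lower bound rests on a general comparison theorem. Under the same assumptions, in every dimension, every testing problem in regression has the same sample complexity, up to constants, as in the Gaussian sequence model with one extra noisy observation of the squared norm.

*Keywords:* Transfer Learning, Cross-semantic Similarity, Instance Optimality, Comparison of Experiments, Moment Problem

## 1 Introduction

Transfer learning uses a large source sample to improve a regression for which few observations are available. In high dimensions, the standard methods compare source and target coefficients feature by feature (Li, Cai and Li, 2022). They come with procedures for deciding whether a source is close enough to be used (Tian and Feng, 2023).

Jiang, Jiang and Jin (2025) drop the requirement that features be aligned. Their estimator can fuse any target coefficient with any source coefficient of the same value. Its oracle guarantee requires unequal values to be separated by a multiple of $\sqrt{\log d/n}$. The method is useful only if shared values exist, and the evidence for them in the accompanying data analysis is a visual comparison of two Lasso fits. Among $d^2$ pairs, however, near coincidences arise by chance. It is therefore natural to ask when cross-semantic similarity can be verified at all.

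With aligned features and a known source, verification is easy. The residual sum of squares detects a discrepancy of size $\varepsilon$ from $O(\varepsilon^{-4})$ observations in any dimension (Ingster, Tsybakov and Verzelen, 2010). Without alignment, less is known. Gao (2018) tests equality up to permutation in fixed dimension, using symmetric polynomials. Heinrich and Kahn (2018), Rigollet and Weed (2019) and Wu and Yang (2020) estimate unlabeled Gaussian means or their distribution from direct observations. Kong and Valiant (2018) and Fan, Shen, Wang and Wu (2026) show that the signal strength, and an i.i.d. coefficient prior, can be learned in regression from sublinear samples. None of these gives the difficulty of a given coefficient vector in arbitrary dimension, as Valiant and Valiant (2017) did for testing discrete distributions.

A second obstacle is the regression model itself. Asymptotic equivalence with white noise (Brown and Low, 1996) relies on smoothness and does not cover unrestricted coefficients with $d\gg n$. Testing lower bounds in this regime have been proved problem by problem (Ingster, Tsybakov and Verzelen, 2010; Carpentier and Verzelen, 2021).

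Under isotropic Gaussian design, unit Gaussian noise and bounded coefficient norms, this paper makes three contributions.

(i) **A Dimension-Free Comparison.** For arbitrary composite hypotheses, regression is equivalent to an augmented sequence model, up to a constant factor in sample size (Theorem 1). No relation between $n$ and $d$ is required.

(ii) **Instance-Wise Guarantees.** We bound the sample complexity of testing cross-semantic similarity from both sides, for every source vector and without sparsity or separation (Theorems 2 and 3). For fixed $\varepsilon$, the bounds differ by $\log^2d$ in sample size and a factor of three in accuracy. As $\varepsilon\to0$, they also differ by a power of $1/\varepsilon$.

(iii) **Explicit Evaluation.** Orthogonal polynomials evaluate the index up to logarithmic factors in sample size and accuracy (Theorem 4). For dense vectors with few distinct values, verification is possible from polynomially fewer than $d$ observations (Corollary 1). This saving is lost if approximate equality must be accepted (Proposition 1).

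Section 2 sets up the problem and Section 3 describes the index and the test. Section 4 states the main theorems and Section 5 evaluates the index. All proofs are in the Supplementary Material below.

## 2 Preliminaries

### 2.1 Problem Setup

We observe independent samples of sizes $n_t$ and $n_s$ from
$$
Y^{(t)}=X^{(t)}\beta+\xi^{(t)},\qquad Y^{(s)}=X^{(s)}\theta+\xi^{(s)},
$$
where $\beta,\theta\in\mathbb R^d$ and $d\ge5$. Let $\rho(\beta,\theta)=\min_\pi\|\beta-\theta_\pi\|$, where $\pi$ ranges over permutations and $\|\cdot\|$ is the Euclidean norm. For $0<\varepsilon\le1$, we test
$$
H_0:\rho(\beta,\theta)=0\qquad\text{against}\qquad H_1:\rho(\beta,\theta)\ge\varepsilon. \tag{1}
$$
The null describes Example 1 and Settings 1–2 of Jiang, Jiang and Jin (2025). We do not treat partial sharing. The *risk* of a test is the sum of its worst-case type I and type II error probabilities.

### 2.2 Notation

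For measures of equal total mass, $W(\nu,\mu)$ is the quadratic Wasserstein distance, with no normalization of mass. Thus $\rho$ is the distance $W$ between the counting measures of the entries. Write
$$
\Delta_k(\nu,\mu)=\int x^k\,d(\nu-\mu),\qquad \Delta_k(\beta,\theta)=\sum_j(\beta_j^k-\theta_j^k),
$$
and $\operatorname{Var}\nu=\min_a\int(x-a)^2d\nu$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_\tau$ is the $N(0,\tau^2)$ density. The monic Hermite polynomials are $\mathrm{He}_k$.

We call $\beta$ an **$N$-twin** of $\theta$ if
$$
\|\beta\|=\|\theta\|\quad\text{and}\quad|\Delta_k(\beta,\theta)|\le\sqrt d\,N^{-k/2}\ \text{ for all }k\ge1.
$$

**Toy Example.** The sets $\{0,4,7,11\}$ and $\{1,2,9,10\}$ have the same first three power sums. Repeat each set $d/4$ times and divide by $\sqrt d$. The resulting vectors have $\rho^2=5/2$, yet they are $N$-twins for an $N$ of order $d^{3/4}$.

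## 3 Method

### 3.1 Ideal Benchmark under a Known Source

Let $n^*(\theta,\varepsilon)$ be the smallest $n_t$ for which a test that knows $\theta$ has risk at most $1/3$ in (1). A source sample can be simulated from $\theta$, so no two-sample test can beat this benchmark. We compare it with the deterministic index
$$
N(\theta,\varepsilon)=d\ \wedge\sup_{\|\beta\|=\|\theta\|,\ \rho(\beta,\theta)\ge\varepsilon}\ \inf_{k\ge1}\left\{\frac{d}{\Delta_k(\beta,\theta)^2}\right\}^{1/k},
$$
with $\sup\emptyset=0$. This is the supremum of the $N\le d$ for which $\theta$ has an $N$-twin at distance at least $\varepsilon$.

### 3.2 A Data-driven Test

The test compares the marginal correlations in the two domains as unordered sets. It uses neither $\theta$ nor $\varepsilon$, and it runs in time $O(nd+d\log d)$.

**Algorithm 1.**

*Input:* $n=\min(n_t,n_s)$ observations from each domain, and a constant $A$.

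*Step 1.* For $k\in\{t,s\}$, compute $Z^{(k)}=X^{(k)\top}Y^{(k)}/\|Y^{(k)}\|$.

*Step 2.* Form the order statistics $Z^{(k)}_{(j)}$ and the counts $F^{(k)}(x)=\#\{j:Z_j^{(k)}\le x\}$.

*Step 3.* Accept $H_0$ if and only if
$$
\big|\|Y^{(t)}\|^2-\|Y^{(s)}\|^2\big|\le A\sqrt n,\quad
\max_j|Z^{(t)}_{(j)}-Z^{(s)}_{(j)}|\le A\sqrt{\log d},\quad
\|F^{(t)}-F^{(s)}\|_\infty\le A\sqrt d .
$$

## 4 Theoretical results

### 4.1 Conditions

**Condition 1 (Design and noise).** All entries of the designs and noise vectors are independent $N(0,1)$ variables.

**Condition 2 (Signal strength).** All coefficient vectors have norm at most $B$.

Both conditions hold throughout. Unless stated otherwise, positive constants $c$ and $C$ depend only on $B$ and may change from line to line.

### 4.2 Main Theorems

In the *augmented sequence model* with precision $T$, one observes
$$
(\beta,\|\beta\|^2)+T^{-1/2}\xi,\qquad \xi\sim N(0,I_{d+1}).
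$$
For subsets $\Theta_0,\Theta_1$ of the ball of radius $B$, let $R_T^{\rm seq}$ be the minimax risk for testing $\beta\in\Theta_0$ against $\beta\in\Theta_1$ in this model. Let $R_n^{\rm reg}$ be the minimax risk from $n$ regression observations.

**Theorem 1 (Comparison).** For all $d,n,T,\Theta_0,\Theta_1$,
$$
R_T^{\rm seq}-C\sqrt{n/T}\ \le\ R_n^{\rm reg}\ \le\ R_T^{\rm seq}+C\sqrt{T/n}.
$$

**Remark 1.** Risk can be reduced by repetition, so the two sample complexities agree up to constants. The left inequality is the main point: it carries every testing lower bound in the augmented sequence model over to regression. Its proof combines two known ideas. A Gaussian side channel makes posterior covariances small (Eldan, 2020; El Alaoui and Montanari, 2022), and small posterior covariance makes the next response nearly Gaussian (Reeves and Pfister, 2019). The new step bounds the total error linearly in $n$, for arbitrary priors and dimension.

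**Theorem 2 (Known source).** For every $\theta$ and $\varepsilon$, if $n_t\le cN(\theta,\varepsilon)$, then every test of (1) has risk at least $1/2$, even if it knows $\theta$.

**Theorem 3 (Data-driven test).** There is $A=A(B)$ for which Algorithm 1 has type I error at most $0.05$. Its type II error is at most $0.05$ whenever
$$
\min(n_t,n_s)\ge C\varepsilon^{-4}(\log d)^2\{N(\theta,\varepsilon/3)+\varepsilon^{-4}\}.
$$

**Remark 2.** Together the theorems give, for every $\theta$,
$$
cN(\theta,\varepsilon)\le n^*(\theta,\varepsilon)\le C_\varepsilon(\log d)^2\{1+N(\theta,\varepsilon/3)\}.
$$
Within this gap, one test is optimal at all source vectors simultaneously. It also needs no more source observations than target observations.

## 5 Evaluating the Index

Fix $1\le M\le c_0d$, where $c_0=c_0(B)$ is small. Let $\mu_0$ be the counting measure of those entries of $\sqrt M\theta$ that lie in $I=[-1/4,1/4]$. Its mass is at least $d/2$. Let $P_0,P_1,\dots$ be its monic orthogonal polynomials, and put $h_a=\int P_a^2d\mu_0$.

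Let $J\ge1$ be the first index with $h_J\le\sqrt d$. The zeros of $P_a$ lie in $I$, so $|P_a|\le2^{-a}$ on $I$. Hence $J\le\log d$. Also, $J$ is at most the number of distinct entries of $\theta$.

Let $\mathcal Z$ consist of the zeros of $P_J$ and the endpoints of $I$. Define
$$
K(x)=\sum_{a<J}\frac{P_a(x)^2}{h_a}+\frac{P_J(x)^2}{\sqrt d},\qquad
\omega=\begin{cases}h_1,&J=1,\\[2pt] \max_{x\in I}\operatorname{dist}(x,\mathcal Z)^2/K(x),&J\ge2,\end{cases}
$$
and $r(\theta,M)=\sqrt{\omega/M}$. The function $1/K$ is a regularized Christoffel function.

**Theorem 4 (Formula for the resolution).**

(a) Every $64J^2M$-twin of $\theta$ is within distance $C\{J\,r(\theta,M)+M^{-1/4}\}$ of $\theta$.

(b) If $\omega\ge C$, then $\theta$ has a $cM$-twin at distance at least $c\,r(\theta,M)$.

**Remark 3.** Suppose $M\ge C\varepsilon^{-4}$. If $r(\theta,M)\ge C\varepsilon$, then $cM$ observations are necessary. If $r(\theta,M)\le c\varepsilon/J$, then $C\varepsilon^{-4}J^2M\log^2d$ observations suffice.

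**Corollary 1 (Few distinct values).** Fix $m\ge2$, distinct reals $a_1=0,a_2,\dots,a_m$, and $\kappa>0$. Suppose that $\theta$ has $s$ nonzero entries and takes exactly the values $a_i/\sqrt s$, each at least $\kappa s$ times. For every sufficiently small fixed $\varepsilon$ and all large $s$,
$$
N(\theta,\varepsilon)\asymp\min\{s,\ s^{1-1/m}d^{1/(2m)}\}.
$$
If also $s\ge\sqrt d$, then $n^*(\theta,\varepsilon)\asymp s^{1-1/m}d^{1/(2m)}$. The constants depend only on $B$, the $a_i$, $\kappa$ and $\varepsilon$.

**Remark 4.** A dense two-valued vector of this form needs order $d^{3/4}$ observations. At that sample size the gap between its values is polynomially below $n^{-1/2}$. The shared values can therefore be verified where the separation condition of Jiang, Jiang and Jin (2025) fails.

**Proposition 1 (Exact ties matter).** Let $M\le c_0d$, and suppose the entries of $\theta$ with $|\theta_j|\le1/(4\sqrt M)$ have centered sum of squares at least $\varepsilon^2$. Let $\eta\le\varepsilon/16$ and $M'=c\eta^4M/\log^{12}d$, and assume $M'\ge C\eta^{-2}$. Then some $\theta'$ with $\rho(\theta',\theta)\le\eta$ has $N(\theta',\varepsilon/16)\ge cM'$.

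**Remark 5.** Take the parameter ball to have radius $B+1$, and fix $\eta<\varepsilon/32$. By Theorem 2, testing $\rho\le\eta$ against $\rho\ge\varepsilon/32$ needs $cM'$ observations. For the vectors of Corollary 1 with $s\asymp d$, this is of order $d/\log^{12}d$.

## Supplementary Material

### A. Proof of Theorem 1

**Lemma 1.** Let $u$ be a centered random vector with $\|u\|\le2B$. Put $v=1+E\|u\|^2$ and $\delta=\|u\|^2-E\|u\|^2$. Let $p$ be the law of $(x,x^\top u+\xi)$, where $x\sim N(0,I_d)$, $\xi\sim N(0,1)$ and $u$ are independent. Let $q=N(0,I_d)\otimes N(0,v)$. Then
$$
\mathrm{KL}(p\|q)\le C\big(\|Euu^\top\|_F^2+E\delta^4\big).
$$

*Proof.* Divide the last coordinate by $\sqrt v$, so that $q$ is standard normal. The law given $u$ becomes $p_u=N(0,I+A_u)$, where
$$
A_u=\begin{pmatrix}0&a\\a^\top&e\end{pmatrix},\qquad a=u/\sqrt v,\quad e=\delta/v,\quad\|a\|^2=1-1/v+e.
$$
For every $u$, $\mathrm{KL}(p_u\|q)=(e+\log v)/2\le C$.

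Let $e_0=1/\{8(1+4B^2)\}$ and $\mathcal E=\{|e|\le e_0\}$. Then $\pi:=P(\mathcal E^c)\le CE\delta^4$. By convexity of KL, we may assume $\pi\le1/2$, and it suffices to bound $\chi^2(p_{\mathcal E}\|q)$, where $p_{\mathcal E}$ is the mixture given $\mathcal E$.

On $\mathcal E$ we have $\|a\|^2\le1-7e_0$ and $\|A_u\|_{\rm op}<1$. For $u,u'$ in $\mathcal E$, Gaussian integration and Taylor's formula give
$$
\begin{aligned}
\int\frac{p_up_{u'}}q&=\det(I-A_uA_{u'})^{-1/2}=\{(1-a^\top a')^2-ee'\}^{-1/2}\\
&\le1+a^\top a'+\tfrac12ee'+C\{(a^\top a')^2+e^2e'^2\}.
\end{aligned}
$$
Averaging over independent copies yields
$$
\chi^2(p_{\mathcal E}\|q)\le\|E[a\mid\mathcal E]\|^2+E[e\mid\mathcal E]^2+C\|E[aa^\top\mid\mathcal E]\|_F^2+CE[e^2\mid\mathcal E]^2 .
$$
The first two terms are at most $C\pi^2$, since $a$ and $e$ are centered and bounded. The other two are at most $C\|Euu^\top\|_F^2$ and $CE\delta^4$. ∎

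**The left inequality.** For dominated families, the minimax testing risk is the supremum of the Bayes risks over finitely supported priors (Le Cam, 1986, Chapter 16). Fix such priors $\Pi_0,\Pi_1$. Let $H$ be a uniform bit, $\beta\sim\Pi_H$, and $\tilde\beta=(\beta,\|\beta\|^2)$.

Let $G_t=t\tilde\beta+\mathbb B_t$, where $\mathbb B$ is an independent standard Brownian motion. Let $D_i$ be the first $i$ regression observations. We will show that
$$
\int_0^\infty I(H;D_n\mid G_t)\,dt\le Cn. \tag{2}
$$

Fix $i$, and let $\mathcal F_t$ be generated by $D_i$ and the path of $G$ up to time $t$. The endpoint $G_t$ is sufficient for this path. Write $\tilde m_t$ and $\Gamma_t$ for the conditional mean and covariance of $\tilde\beta$ given $(\mathcal F_t,H)$. Write $\tilde m_t^\circ$ for its conditional mean given $\mathcal F_t$ alone. Dropping the tilde denotes the first $d$ coordinates.

*Step 1: one observation.* Let $q$ be the law with $x\sim N(0,I)$ and $y\mid x\sim N(x^\top m_t,v_t)$, where $v_t=1+E[\|\beta-m_t\|^2\mid\mathcal F_t,H]$. Define $q^\circ$ in the same way without conditioning on $H$. Let $p$ be the law of the next observation given $(\mathcal F_t,H)$.

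The laws $p$ and $q$ have the same second moments, and $\log(q/q^\circ)$ is quadratic. Therefore
$$
I(H;x_{i+1},y_{i+1}\mid\mathcal F_t)\le E\,\mathrm{KL}(p\|q^\circ)=E\,\mathrm{KL}(p\|q)+E\,\mathrm{KL}(q\|q^\circ).
$$
Both conditional variances lie in $[1,1+B^2]$, so $\mathrm{KL}(q\|q^\circ)\le C\|\tilde m_t-\tilde m_t^\circ\|^2$. Apply Lemma 1 to $u=\beta-m_t$. This gives
$$
I(H;x_{i+1},y_{i+1}\mid\mathcal F_t)\le C\,E\big[\|\tilde m_t-\tilde m_t^\circ\|^2+\|\Gamma_t\|_F^2+\delta_t^4\big], \tag{3}
$$
where
$$
\delta_t=\big(\|\beta\|^2-E[\|\beta\|^2\mid\mathcal F_t,H]\big)-2\langle\beta-m_t,m_t\rangle .
$$

*Step 2: the first two terms.* We have $I(H;G_t\mid D_i)=I(\beta;G_t\mid D_i)-I(\beta;G_t\mid D_i,H)$. The I-MMSE identity (Guo, Shamai and Verdú, 2005) and the standard formula for the derivative of the MMSE give
$$
\frac d{dt}I(H;G_t\mid D_i)=\tfrac12E\|\tilde m_t-\tilde m_t^\circ\|^2,\qquad
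\frac d{dt}E\|\tilde m_t\|^2=E\|\Gamma_t\|_F^2 .
$$
Both differentiated quantities are bounded. So the first two terms of (3) have integrals at most $C$.

*Step 3: the last term.* Suppose a vector $w$ is determined by $(\mathcal F_{t-L},H)$. Then $\langle w,G_t-G_{t-L}\rangle/L$ estimates $\langle w,\tilde\beta\rangle$ with a conditionally $N(0,\|w\|^2/L)$ error. Conditional expectation contracts $L^4$, so
$$
E\langle w,\tilde\beta-\tilde m_t\rangle^4\le48L^{-2}E\|w\|^4. \tag{4}
$$
Take $L=t$ and let $w$ be the last basis vector. The first part of $\delta_t$ then has fourth moment at most $C\min(1,t^{-2})$.

For the second part, set $m_s=0$ for $s<0$ and write $m_t=\sum_{l\ge0}w_l$, where
$$
w_0=m_t-m_{t-1},\qquad w_l=m_{t-2^{l-1}}-m_{t-2^l}\quad(l\ge1).
$$
The function $s\mapsto E\|m_s\|^2$ increases from $0$ to at most $B^2$, and the increments of $m$ are orthogonal. Hence $\int_0^\infty E\|w_l\|^2dt\le B^22^l$.

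By (4), or by boundedness when $l=0$,
$$
E\langle\beta-m_t,w_l\rangle^4\le C4^{-l}E\|w_l\|^2 .
$$
The integral over $t$ is at most $C2^{-l}$. Minkowski's inequality in $L^4(dt\otimes P)$ now gives $\int_0^\infty E\delta_t^4dt\le C$. Integrating (3) and summing over $i<n$ proves (2).

*Step 4: conclusion.* By (2), some $t\le T$ has $I(H;D_n\mid G_t)\le Cn/T$. Redraw $D_n$ from its conditional law given $G_t$ alone. By Pinsker's inequality, this changes the joint law of $(H,D_n)$ by at most $C\sqrt{n/T}$ in total variation. A test based on the redrawn data is a randomized test based on $G_t$, and $G_T$ is at least as informative. The left inequality follows.

**The right inequality.** We may assume $T\le n$. Put $\sigma^2=1+\|\beta\|^2$ and $\hat\sigma^2=\|Y\|^2/n$. Given $Y$,
$$
X^\top Y/n\sim N\Big(\frac{\hat\sigma^2}{\sigma^2}\beta,\ \frac{\hat\sigma^2}n\Big(I-\frac{\beta\beta^\top}{\sigma^2}\Big)\Big).
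$$
Except with probability $CT/n$, we have $\hat\sigma^2/n\le1/(2T)$. On this event, add independent $N(0,(1/T-\hat\sigma^2/n)I)$ noise, and append the coordinate $\hat\sigma^2-1+N(0,1/T)$.

Given $Y$, the result is Gaussian. Its mean is within $C|\hat\sigma^2-\sigma^2|$ of $\tilde\beta$. Its covariance differs from $I/T$ by a rank-one matrix of norm at most $\hat\sigma^2/n$. Its total variation distance from $N(\tilde\beta,I/T)$ is therefore at most $C\sqrt T|\hat\sigma^2-\sigma^2|+CT\hat\sigma^2/n$. The expectation of this bound is at most $C\sqrt{T/n}$. ∎

### B. Three lemmas on twins

**Lemma 2.** If $\beta$ is an $N$-twin of $\theta$, their entries of absolute value greater than $N^{-1/2}$ coincide as multisets.

*Proof.* The series $\sum_k\Delta_kz^k$ converges for $|z|<\sqrt N$. A nonzero value $x$ with unequal multiplicities would give this rational function a pole at $1/x$. ∎

**Lemma 3.** Let $M\le d$, and let $\mu$ be the counting measure of $\sqrt M\theta$. Let $\nu\ge0$ have mass $d$ and agree with $\mu$ outside $[-L,L]$. Write $D=W(\nu,\mu)$ and $\Delta_k=\Delta_k(\nu,\mu)$. Suppose that
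$$
|\Delta_k|\le L^k\sqrt d\ \ (k\ge1),\qquad |\Delta_2|+4B\sqrt{M/d}\,|\Delta_1|\le D^2/200,\qquad D\ge C_L .
$$
Then $\theta$ has a $c_LM$-twin at distance at least $D/(2\sqrt M)$. The constants depend on $L$ and $B$.

*Proof.* Enlarge $L$ so that $L\ge1+2B$. The restrictions $\mu_1,\nu_1$ to $[-L,L]$ then have a common integer mass $d'\ge d/2$. The mean $\bar x$ of $\mu_1$ satisfies $|\bar x|\le B\sqrt{2M/d}$. For $D\ge C_L$, the hypotheses therefore give $|\operatorname{Var}\nu_1-\operatorname{Var}\mu_1|\le D^2/100$.

*Rounding.* Cut $\nu_1$ into $d'$ consecutive blocks of unit mass, and replace block $i$ by its mean $u_i$. The block lengths sum to at most $2L$. So rounding moves the measure by at most $2L$ in $W$, preserves its mean $\bar u$, and changes its $k$th moment by at most $2kL^k$.

*Restoring the norm.* Put $S=(\operatorname{Var}\mu_1)^{1/2}$, $S'=\{\sum_i(u_i-\bar u)^2\}^{1/2}$, and
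$$
u_i'=\bar x+(S/S')(u_i-\bar u).
$$
For $D\ge C_L$, we have $|S-S'|\le D/8$. Also $S+S'\ge7D/8$, because $D\le|\Delta_1|/\sqrt{d'}+S+S'+2L$. Hence $S/S'\le4/3$ and $|u'_i|\le4L$. The step moves the vector by at most $|\Delta_1|/\sqrt{d'}+D/8$, and it restores the sum of squares exactly.

For a polynomial $g$, differentiate $\sum_ig(a+t(u_i-\bar u))$ in $a$ and $t$, using $\sum_i(u_i-\bar u)=0$. With suprema over $[-4L,4L]$, this gives
$$
\Big|\sum_i\{g(u_i')-g(u_i)\}\Big|\le\|g'\|_\infty|\Delta_1|+\tfrac12\|g''\|_\infty|S^2-S'^2| .
$$
Here $|S^2-S'^2|\le|\Delta_2|+2L|\Delta_1|+4L^2\le C_L\sqrt d$. Thus every moment of $u'$ is within $C_L^k\sqrt d$ of the corresponding moment of $\mu_1$.

Append the outside entries and divide by $\sqrt M$. The result is a $c_LM$-twin, and the triangle inequality gives the stated distance. ∎

**Lemma 4.** In the notation of Section 5, there is a measure $\nu_0$ on $I$ with the mass, mean and variance of $\mu_0$ such that replacing $\mu_0$ by $\nu_0$ moves the full counting measure of $\sqrt M\theta$ by at least $\sqrt{h_1}/4$.

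*Proof.* Let $d'$ and $\bar x$ be the mass and mean of $\mu_0$. For small $c_0$, both $|\bar x|$ and $\sqrt{h_1/d'}$ are at most $1/16$. Consider two candidates. The first puts mass $d'/2$ at each of $\bar x\pm\sqrt{h_1/d'}$. The second puts mass $32h_1$ at each of $\bar x\pm1/8$ and the rest at $\bar x$.

The outer atoms of the second are at distance at least $1/16$ from the atoms of the first and from $I^c$. So the two full measures are at least $\sqrt{h_1}/2$ apart, and one candidate works. ∎

### C. Proof of Theorem 2

We use the following result of Han and Niles-Weed (2024, Corollary 1.3); see also Liang and Han (2025). Consider independent unit-variance Gaussians with means in $[-\kappa,\kappa]$, $\kappa\le1$, listed in uniformly random order. The $\chi^2$ divergence of their joint law from the product of its marginals is at most $C\kappa^4$, uniformly in the number of coordinates.

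Choose an $N$-twin $\beta$ with $\rho(\beta,\theta)\ge\varepsilon$ and $N(\theta,\varepsilon)/2\le N\le d$. Put $N_1=N/(1+2B^2)$ and $T=\kappa^2N_1$. Take the uniform priors on the permutations of $\theta$ and of $\beta$, in the augmented sequence model.

The norm coordinate has the same law under both priors. By Lemma 2, so do the positions and values of the entries exceeding $N_1^{-1/2}$ in absolute value, and we reveal them. There remain $d'\ge d/2$ coordinates. After multiplication by $\sqrt T$, their means lie in $[-\kappa,\kappa]$.

Let $g_0,g_1$ be the two marginal densities of a remaining coordinate. Then $g_0(x)\ge\varphi(x)e^{-|x|-1/2}$, and
$$
\frac{g_1-g_0}\varphi=\sum_{k\ge1}\frac{T^{k/2}\Delta_k(\beta,\theta)}{d'}\,\frac{\mathrm{He}_k}{k!}.
$$
Hypercontractivity gives $\|\mathrm{He}_k\|_{L^4(\varphi)}\le3^{k/2}\sqrt{k!}$. So this function has $L^4(\varphi)$ norm at most $C\kappa/\sqrt d$. By Cauchy–Schwarz, $\chi^2(g_1\|g_0)\le C\kappa^2/d$.

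The two product laws are therefore within $C\kappa$ in total variation. By the cited result, so are the two permutation mixtures. Theorem 1 bounds the regression risk below by $1-C\kappa-C\sqrt{n_t/T}$. Choose $\kappa$ small, and then $c$ small. ∎

### D. Proof of Theorem 3

*Step 1: reduction to deterministic inequalities.* Put $\sigma_\beta^2=1+\|\beta\|^2$. Given $Y^{(t)}$,
$$
Z^{(t)}\sim N(\varrho\beta/\sigma_\beta,\ I-\beta\beta^\top/\sigma_\beta^2),\qquad\varrho=\|Y^{(t)}\|/\sigma_\beta\sim\chi_n .
$$
The $\chi_n$ density is uniformly bounded, has mode $\sqrt{n-1}$, and its logarithm has second derivative at most $-1$. It is therefore at most $C\varphi(\cdot-\sqrt{n-1})$.

Integrating out $\varrho$, the density of $Z^{(t)}$ is at most $C$ times that of $N(b',I)$, where $b'=\sqrt{n-1}\,\beta/\sigma_\beta$. The same holds for $Z^{(s)}$ with $b=\lambda\theta$, where $\lambda=\sqrt{n-1}/\sigma_\theta$.

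Under $N(b,I)$, we have $E\|Z-b\|_\infty\le C\sqrt{\log d}$. By symmetrization, $E\|F-\sum_j\Phi(\cdot-b_j)\|_\infty\le C\sqrt d$. In the regression model, $E|\|Y\|^2-n\sigma^2|\le C\sqrt n$.

For large $A\ge2$, with probability $0.95$, these three deviations in both domains are at most half the corresponding thresholds. We work on this event. Sorting is a contraction in $\ell_\infty$, so the test accepts under $H_0$.

Suppose now that $\rho(\beta,\theta)\ge\varepsilon$ and the test accepts. Sort $b$ and $b'$, and put $w=2A\sqrt{\log d}$. Then
$$
\big|\|\beta\|^2-\|\theta\|^2\big|\le\frac C{\sqrt n},\qquad
\|b-b'\|_\infty\le w,\qquad
\sup_x\Big|\sum_j\{\Phi(x-b_j')-\Phi(x-b_j)\}\Big|\le C\sqrt d. \tag{5}
$$

For a small constant $c_1$, set
$$
\zeta=c_1\varepsilon^2,\qquad\tau=w/\zeta,\qquad R=\tau w,\qquad M=\lambda^2/R^2 .
$$
The sample size assumption gives $M\ge C_2\{N(\theta,\varepsilon/3)+\varepsilon^{-4}\}$, with $C_2$ as large as we wish.

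Let $\mu$ and $\mu'$ be the counting measures of $x=b/R$ and $x'=b'/R$. Thus $\mu$ is the counting measure of $\sqrt M\theta$. The first bound in (5) gives $\rho(b',\lambda\beta)\le C$ and $|\|b'\|^2-\|b\|^2|\le C\sqrt n$. Hence
$$
W(\mu',\mu)\ge0.9\,\varepsilon\sqrt M,\qquad|\Delta_2(\mu',\mu)|\le C\sqrt M. \tag{6}
$$
Since $|x_j-x_j'|\le1/\tau$, we also have $W(\mu',\mu)\le\sqrt d/\tau$. Together with (6), this gives $M\le c_1d$.

*Step 2: local moments.* Let $\chi=1_{[-R,R]}*\varphi_\tau$ and $g_k(z)=\chi(z)(z/R)^k$. These functions are entire. With $\xi\sim N(0,1)$, put $\psi_k(z)=Eg_k(z+i\xi)$. The mean value property gives $\psi_k*\varphi=g_k$.

For real $z$ and $y$,
$$
|\chi(z+iy)|\le e^{y^2/2\tau^2}\chi(z),\qquad
|\chi'(z+iy)|\le e^{y^2/2\tau^2}\{\varphi_\tau(z+R)+\varphi_\tau(z-R)\}.
$$
Moreover, $\chi/(2R)$ is the density of a uniform variable on $[-R,R]$ plus $\tau\xi'$, with $\xi'$ an independent standard normal. Since $\tau\ge2$, Cauchy–Schwarz gives, for $0\le k\le\log d$,
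$$
\int|\psi_k'|\le C(k+1)\Big\{E\Big(1+\frac{\tau|\xi'|+|\xi|}R\Big)^{2k}\Big\}^{1/2}\le C^{k+1}.
$$
Integration by parts and the third bound in (5) yield $|\sum_j\{g_k(b_j')-g_k(b_j)\}|\le C^{k+1}\sqrt d$.

Define $\chi_0(x)$ by clipping $\{\chi(Rx)-1/d\}/(1-2/d)$ to $[0,1]$. It equals $1$ on $[-1/2,1/2]$, vanishes outside $[-2,2]$, and is $Cw$-Lipschitz. Gaussian tail bounds give $|\chi_0(x)-\chi(Rx)||x|^k\le C2^k/d$ for $k\le\log d$. Therefore
$$
\Big|\int x^k\chi_0\,d(\mu'-\mu)\Big|\le C^{k+1}\sqrt d\qquad(k\ge0). \tag{7}
$$
For $k>\log d$, this follows from the trivial bound $2d\,2^k$.

*Step 3: constructing a twin.* At most $CM\le d/2$ indices have $\max(|x_j|,|x'_j|)>1/2$. Set
$$
\nu=(1-\chi_0)\mu+a\chi_0\mu',\qquad a=\int\chi_0\,d\mu\Big/\int\chi_0\,d\mu' .
$$
This measure has mass $d$ and agrees with $\mu$ outside $[-2,2]$. By (7), $|\Delta_k(\nu,\mu)|\le C^k\sqrt d$ for $k\ge1$.

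To compare $\nu$ with $\mu'$, introduce
$$
\tilde\nu=\sum_j\big[\chi_0(x_j')\delta_{x_j'}+\{1-\chi_0(x_j')\}\delta_{x_j}\big].
$$
It is obtained from $\mu'$ by moving only mass with $|x'_j|>1/2$, by distance at most $1/\tau\le\zeta$. So $W(\tilde\nu,\mu')^2$ and $|\Delta_2(\tilde\nu,\mu')|$ are at most $C\zeta M$.

Next,
$$
\nu-\tilde\nu=\sum_j\{\chi_0(x_j')-\chi_0(x_j)\}\delta_{x_j}+(a-1)\chi_0\mu' .
$$
This measure is supported in $[-3,3]$. Its total variation is at most $2\sum_j|\chi_0(x'_j)-\chi_0(x_j)|\le CMw/\tau=C\zeta M$. Hence $W(\nu,\mu')^2$ and $|\Delta_2(\nu,\mu')|$ are at most $C\zeta M$.

For small $c_1$, (6) now gives $W(\nu,\mu)\ge0.8\,\varepsilon\sqrt M$ and
$$
|\Delta_2(\nu,\mu)|+4B\sqrt{M/d}\,|\Delta_1(\nu,\mu)|\le C\zeta M+C\sqrt M .
$$
For small $c_1$ and large $C_2$, Lemma 3 applies. It gives $N(\theta,\varepsilon/3)\ge cM$, with $c$ independent of $C_2$. This is a contradiction when $C_2>1/c$. ∎

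### E. Proof of Theorem 4

On $I$ we have $K\le\sum_a4^{-a}/\sqrt d\le2/\sqrt d$. We use two classical facts.

- *Markov's coefficient bound.* A polynomial of degree $\ell$ bounded by $1$ on $[-1,1]$ has $k$th coefficient at most $\ell^k/k!$ in absolute value.
- *The Chebyshev–Markov–Stieltjes inequality* (Akhiezer, 1965, Section 2.5). If two positive measures share their moments through order $2J$, their distribution functions differ at $x$ by at most $\min\{\int q^2:\deg q\le J,\ q(x)=1\}$.

The use of duality and quadrature to match moments follows Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2020).

**Part (a).** Let $\nu_0$ be the counting measure of the twin's entries, multiplied by $\sqrt M$, that lie in $I$. By Lemma 2, the other entries coincide with those of $\sqrt M\theta$. So it suffices to bound $W(\nu_0,\mu_0)$. We have $\Delta_2(\nu_0,\mu_0)=0$ and $|\Delta_k(\nu_0,\mu_0)|\le\sqrt d(8J)^{-k}$.

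If $J=1$, then $\operatorname{Var}\nu_0\le h_1+C\sqrt M$. Hence $W(\nu_0,\mu_0)\le C(\sqrt{h_1}+M^{1/4})$, as required.

Let $J\ge2$. Markov's bound gives $|\int p\,d(\nu_0-\mu_0)|\le2\sqrt d\sup_I|p|$ whenever $\deg p\le2J$. By Hahn–Banach, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $I$, of total variation at most $2\sqrt d$, such that $\nu_0+\sigma_-$ and $\mu_0+\sigma_+$ share their moments through order $2J$. In particular, $\int K\,d\mu_0$ and $\int K\,d\nu_0$ are at most $J+5$.

For $x\in I$, take
$$
q(y)=\frac1{K(x)}\Big\{\sum_{a<J}\frac{P_a(x)P_a(y)}{h_a}+\frac{P_J(x)P_J(y)}{\sqrt d}\Big\}.
$$
Then $q(x)=1$, $\int q^2d\mu_0\le1/K(x)$, and $q(y)^2\le K(y)/K(x)$. So $\int q^2d(\mu_0+\sigma_+)\le5/K(x)$. The distribution functions of $\nu_0$ and $\mu_0$ therefore differ at $x$ by at most $5/K(x)+2\sqrt d\le9/K(x)$.

Move both measures to the nearest point of $\mathcal Z$. Each move has squared cost at most $(J+5)\omega$. Consider a gap of $\mathcal Z$ with length $\ell$ and midpoint $x$. The monotone coupling of the two moved measures carries mass at most $9/K(x)\le36\omega/\ell^2$ across it.

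There are at most $J+1$ gaps. By Cauchy–Schwarz along each transport path, this coupling has squared cost at most $36(J+1)^2\omega$. Thus $W(\nu_0,\mu_0)\le CJ\sqrt\omega$.

**Part (b).** If $J=1$, take $\nu_0$ from Lemma 4. Then $\Delta_1=\Delta_2=0$, and Taylor's formula at the mean gives $|\Delta_k|\le k^2h_1\le4^k\sqrt d$. Lemma 3 applies.

Let $J\ge2$, and let $x$ attain $\omega$. Taking the midpoint of the longest gap shows that $\omega\ge\sqrt d/\{32(J+1)^2\}$. In particular, $P_J(x)\ne0$.

Let $\gamma$ be the $J$-point Gauss quadrature of $\mu_0$. It is supported on the zeros of $P_J$ and matches the moments of $\mu_0$ through order $2J-1$.

Extend its Jacobi matrix by one row and column. Take the new off-diagonal entry to be $(\sqrt d/h_{J-1})^{1/2}$, and choose the new diagonal entry so that $x$ is an eigenvalue. Let $\gamma'$ be the spectral measure, scaled to the mass of $\mu_0$. It matches the same moments, satisfies $\int P_J^2d\gamma'=\sqrt d$, and has mass $1/K(x)$ at $x$.

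Obtain $\gamma''$ by moving the mass of $\gamma'$ outside $[-L,L]$ to the origin, where $L\ge2$. For $|y|>L$, we have $P_J(y)^2\ge(3|y|/4)^{2J}$. So this move changes each moment of order $k<2J$ by at most $(4/3)^k\sqrt d$. It changes the first two moments by at most $2(3L/4)^{2-2J}\sqrt d$. Choose $L=L(B)$ so that the latter is a sufficiently small multiple of $\omega$ for every $J\ge2$.

For $k\ge2J$, write $y^k=P_J^2Q+S$ with $\deg S<2J$. The quotient $Q$ is the complete homogeneous polynomial of degree $k-2J$ in $y$ and the doubled zeros of $P_J$. Hence $|Q|\le(2L)^k$ on $[-L,L]$, and the absolute coefficients of $S$ sum to at most $4^k$.

The integral of $P_J^2$ is at most $\sqrt d$ under each of $\mu_0,\gamma,\gamma''$. It follows that $|\Delta_k(\gamma,\mu_0)|$ and $|\Delta_k(\gamma'',\mu_0)|$ are at most $C^k\sqrt d$ for all $k$.

Add the entries outside $I$ to both $\gamma$ and $\gamma''$. The atom at $x$ shows that the resulting measures are at distance at least $\sqrt\omega$. One of them is thus at distance at least $\sqrt\omega/2$ from the counting measure of $\sqrt M\theta$. Apply Lemma 3 to it. ∎

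### F. Proof of Corollary 1

Write $N_*=\min\{s,s^{1-1/m}d^{1/(2m)}\}$. Constants may depend on the $a_i$ and $\kappa$.

*Lower bound.* Let $\pi_0$ be uniform on $\{a_i\}$. Extending its Jacobi matrix gives a probability measure $\pi_1$ with $m+1$ atoms and the same moments through order $2m-1$. In the counting measure of $\sqrt s\,\theta$, replace $\kappa s\pi_0$ by $\kappa s\pi_1$. Then rescale by $\sqrt{N_*/s}$.

We obtain $\Delta_k=0$ for $k<2m$. For the other $k$, $|\Delta_k|\le C^ks(N_*/s)^m\le C^k\sqrt d$. Also $W^2\ge cN_*$, because $\pi_1$ has an atom outside $\{a_i\}$. Lemma 3 gives $N(\theta,\varepsilon)\ge cN_*$ for small $\varepsilon$, and Theorem 2 gives $n^*\ge cN_*$.

*Upper bound on the index.* Let $\Lambda$ be large. If $s<\sqrt d$, a $\Lambda s$-twin contains all nonzero entries of $\theta$, by Lemma 2. It has the same norm, so it is a permutation of $\theta$.

Let $s\ge\sqrt d$ and $T=\Lambda N_*$. Suppose only that
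$$
|\Delta_k(\beta,\theta)|\le2A\sqrt d\,T^{-k/2}\qquad(1\le k\le2m) \tag{8}
$$
for some $A\ge1$. These power sums of $\sqrt s\beta$ and $\sqrt s\theta$ then differ by at most $2As/\sqrt\Lambda$. With $P(x)=\prod_i(x-a_i)$, we get $\sum_jP(\sqrt s\beta_j)^2\le CAs/\sqrt\Lambda$.

Now $\operatorname{dist}(x,\{a_i\})^2\le CP(x)^2$. Moreover, the indicator of each Voronoi cell of $\{a_i\}$ is within $CP^2$ of its Hermite interpolant of degree at most $2m-1$. So the cell counts of the two vectors differ by at most $CAs/\sqrt\Lambda$. Consequently $\rho(\beta,\theta)^2\le CA/\sqrt\Lambda<\varepsilon^2$. This proves $N(\theta,\varepsilon)\le\Lambda N_*$.

*Upper bound on $n^*$ when $s\ge\sqrt d$.* In the sequence model with precision $T$, we observe $Z\sim N(b,I)$ with $b=\sqrt T\beta$. Reject if, for some $k\le2m$, the statistic $S_k=\sum_j\mathrm{He}_k(Z_j)$ differs from its null mean by more than $A\sqrt d$.

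We have $ES_k=\sum_jb_j^k$ and $\operatorname{Var}S_k\le C(d+U^{2-1/m})$, where $U=\sum_jb_j^{2m}$. The null value is $U_0\le C\Lambda^m\sqrt d$. Take $A$, then $\Lambda$, then $s$ large.

If $U>2U_0+4A\sqrt d$, Chebyshev's inequality shows that $S_{2m}$ rejects with probability at least $0.95$. Otherwise all variances are at most $Cd$, so with probability $0.95$ every $S_k$ is within $A\sqrt d$ of its mean. On this event the test accepts under the null, and acceptance implies (8). The risk is thus at most $0.1$, and Theorem 1 gives $n^*\le CT$. ∎

### G. Proof of Proposition 1

Take $\nu_0$ from Lemma 4, noting that $h_1\ge\varepsilon^2M$. Shrink both full measures by $\delta=\sqrt{M'/M}$. They are then at distance at least $\varepsilon\sqrt{M'}/4$.

Let $\mu_1,\nu_1$ be the images of $\mu_0,\nu_0$. They lie in $[-\delta,\delta]$, share moments through order two, and have second moment at most $B^2M'$.

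Put $\ell=\lceil\log d\rceil$. If $\deg p\le\ell$ and $|p|\le1$ on $[-1,1]$, Markov's inequality gives $|p'''|\le\ell^6$. Taylor's formula then yields
$$
\Big|\int p\,d(\nu_1-\mu_1)\Big|\le\ell^6\delta B^2M'\le\eta^2M'/16 .
$$
By Hahn–Banach, there are positive measures $\sigma_\pm$ on $[-1,1]$, of equal mass at most $\eta^2M'/16$, such that $\mu_1+\sigma_+$ and $\nu_1+\sigma_-$ share moments through order $\ell$.

Normalize these two measures to the mass of $\mu_1$, and substitute them for $\mu_1$ and $\nu_1$. Each full measure moves by at most $\eta\sqrt{M'}/2$. Round the first on $[-1,1]$ as in Lemma 3, and call the resulting vector $\sqrt{M'}\theta'$. Then $\rho(\theta',\theta)\le\eta$.

Compare the second measure with the counting measure of $\sqrt{M'}\theta'$. They agree outside $[-1,1]$ and are at distance at least $\varepsilon\sqrt{M'}/8$. Their moments satisfy $\Delta_1=0$, $|\Delta_k|\le2k$ for $k\le\ell$, and $|\Delta_k|\le2d\le2e^k$ for $k>\ell$. Lemma 3, with $B+1$ in place of $B$, finishes the proof. ∎
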